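\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\Id}{\mathbf I}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bLa}{\boldsymbol\Lambda}
\newcommand{\be}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
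\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\cc}{\mathbf c}
\newcommand{\ee}{\mathbf e}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Convex block-sparse recovery with expanders\\ at the optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector with $M$ groups of size $g$, of which about $k$ are active, can be recovered by $\ell_{2,1}$-minimization from $O(kg+kL)$ Gaussian measurements, where $L=\log(eM/k)$. Kyrillidis et al.\ proved an $\ell_{2,1}/\ell_{2,1}$ guarantee for the same program with expander matrices. Their hypothesis forces more than $2kg^2$ rows and more than $2g$ ones per column.

We obtain this guarantee, with approximation factor $2+\varepsilon$, from binary matrices that have the optimal $O(kg+kL)$ rows and only $O(\sqrt L+L/\log(2+g/L))$ ones per column. Recovery is uniform over all signals and robust to both $\ell_1$ and $\ell_2$ noise. We also prove lower bounds for arbitrary real matrices and decoders. The second term in the column sparsity is always necessary. For $k\ge L$, the first term is necessary for $\ell_2$-robust recovery, up to a factor $\sqrt{\log 2L}$.
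\end{abstract}

\section{Introduction}

In linear sparse recovery, one observes $\y=\X\be^\star+\bxi$, where $\X\in\R^{n\times p}$ is known, $n<p$, and $\bxi$ is noise. The task is to estimate $\be^\star$ with an error controlled by the noise and by the distance from $\be^\star$ to a class of structured vectors. Two costs matter: the number $n$ of measurements, and the number $d$ of non-zeros per column. The second determines the storage for $\X$ and the cost $O(dp)$ of the matrix--vector products in a first-order solver.

\medskip
\noindent\textbf{Sparse measurement matrices:}
View $\X\in\{0,1\}^{n\times p}$, with $d$ ones per column, as a bipartite graph, and let $\Gamma(\I)$ be the set of rows met by the columns in $\I$. The matrix is an \emph{$(s,d,\epsilon_0)$-expander} if $|\Gamma(\I)|\ge(1-\epsilon_0)d|\I|$ whenever $|\I|\le s$. For plain sparsity, Berinde et al.\ \cite{BGIKS} showed that expanders give an $\ell_1/\ell_1$ guarantee for basis pursuit with $n=O(s\log(ep/s))$ and $d=O(\log(ep/s))$. In that setting, sparse matrices need no more measurements than dense ones, up to a constant. We use a standard random construction.

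\begin{definition}\label{def:random}
A \emph{random expander matrix} of degree $d$ has $n=2wd$ rows, split into $d$ layers of $2w$ rows. Each column has a single one in each layer. The $dp$ positions are independent and uniform.
\end{definition}

\noindent\textbf{Block-sparse recovery:}
Let the $p=Mg$ coordinates be partitioned into groups $\G_1,\dots,\G_M$ of size $g$. A vector is \emph{$k$-block sparse} if it is supported on at most $k$ groups. The associated convex penalty \cite{YL} is $\|\be\|_{2,1}=\sum_i\|\be_{\G_i}\|_2$, and the estimator is
\begin{equation}\label{eq:BP}
\min_{\be}\ \|\be\|_{2,1}\quad\text{subject to}\quad\|\y-\X\be\|_q\le\gamma ,
\end{equation}
with $q\in\{1,2\}$. Throughout, $L:=\log(eM/k)$. Dense Gaussian matrices succeed with $n=O(kg+kL)$ \cite{EM,BCDH}. Sparse matrices were used with non-convex decoders in \cite{IR,BBC}, through a model-based restricted isometry property in $\ell_1$ (RIP-1). Indyk and Razenshteyn \cite{IR} showed that this property requires $\Omega(kg(1+L/\log g))$ rows.

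Kyrillidis, Bah, Hasheminezhad, Tran-Dinh, Baldassarre and Cevher \cite{K} analyzed \eqref{eq:BP} for expanders. In the noiseless case, their Theorem~4.1 bounds the $\ell_{2,1}$ error by $2/(1-\frac{4\epsilon_0g}{1-2\epsilon_0})$ times the best $k$-block approximation error. It applies to $(kg,d,\epsilon_0)$-expanders with $\epsilon_0<1/(4g+2)$. The usual random construction meets this condition with $d=O(gL)$ and $n=O(kg^3L)$.

\subsection{Contributions}
We show that \eqref{eq:BP} attains the Gaussian rate $n=O(kg+kL)$ with sparse binary matrices, for all $k$, $g$ and $M$. The degree that we need decreases from order $L$ to order $\sqrt L$ as the groups grow. The proof uses lossless expansion only for sets of at most $k$ columns. On larger sets it allows many collisions and shows that they largely cancel, which avoids the RIP-1 barrier of \cite{IR}.

We complement this with lower bounds for all real matrices and all decoders. At the optimal number of rows, they determine the least degree up to a constant when $g\le e^{\sqrt L}$. For larger groups, they determine it up to a factor $O(\sqrt{\log 2L})$, provided that $k\ge L$ and robustness to $\ell_2$ noise is required.

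\section{Preliminaries}

Logarithms are natural, and $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. The vector $\x_\Omega$ agrees with $\x$ on $\Omega$ and is zero elsewhere. We assume $M\ge2k$, since otherwise the identity matrix has fewer than $2kg$ rows.

A \emph{$k$-support} is a union of $k$ groups. There are at most $e^{kL}$ of them, and $kL\ge\log(eM)$. We write
\[
\sigma_k(\be)=\min\{\|\be-\be_\Omega\|_{2,1}:\ \Omega\text{ is a $k$-support}\}.
\]
To \emph{clip} a vector at $h$ is to replace each entry $x_a$ by $\operatorname{sign}(x_a)\min\{|x_a|,h\}$.

We use the inequalities of Hoeffding, Bernstein and McDiarmid. We also use the volumetric bound: an $\eta$-separated subset of the unit ball of an $r$-dimensional normed space has at most $(1+2/\eta)^r$ points. In particular, the ball and the sphere have $\eta$-nets of that size.

\section{Problem statement}

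\noindent\textsc{Question:} {\it For which $n$ and $d$ is there an $n\times p$ matrix, with at most $d$ non-zeros per column, such that for every $\be^\star\in\R^p$ the solutions $\widehat\be$ of \eqref{eq:BP} with $\y=\X\be^\star$ and $\gamma=0$ obey
\[
\|\widehat\be-\be^\star\|_{2,1}\le C_0\,\sigma_k(\be^\star)
\]
with an absolute constant $C_0$? Can a sparse matrix have $n=O(kg+kL)$, and if so, how sparse can it be?}

\section{Main results}

Put $\alpha_1=1/d$ and $\alpha_2=\sqrt{k/d}$.

\begin{theorem}\label{thm:main}
For $0<\varepsilon<1$ there is $C=O(\varepsilon^{-5})$ with the following property. Let $\X$ be a random expander matrix with
\begin{equation}\label{eq:hyp}
d\ge C\sqrt{\log(ep/k)},\qquad n\ge C\max\big\{kg,\ kd\,e^{CL/d}\big\}.
\end{equation}
With probability at least $1-1/p$, for $q\in\{1,2\}$, all $\be^\star\in\R^p$ and all $\y=\X\be^\star+\bxi$ with $\|\bxi\|_q\le\gamma$, every solution $\widehat\be$ of \eqref{eq:BP} satisfies
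\begin{equation}\label{eq:main}
\|\widehat\be-\be^\star\|_{2,1}\le(2+\varepsilon)\,\sigma_k(\be^\star)+C\alpha_q\gamma .
\end{equation}
\end{theorem}

A Kronecker product with an identity matrix removes $g$ from the first condition in \eqref{eq:hyp}.

\begin{corollary}\label{cor:main}
For $0<\varepsilon<1$ there is $C=C(\varepsilon)$ such that, for every integer $d\ge C\sqrt L$, some binary matrix with $d$ ones per column and
\[
n\le C\big(kg+kd\,e^{CL/d}\big)
\]
rows satisfies \eqref{eq:main}. In particular, \eqref{eq:main} is attained with
\[
n=O_\varepsilon(kg+kL),\qquad d=O_\varepsilon(d_\star),\qquad d_\star:=\sqrt L+\frac{L}{\log(2+g/L)} .
\]
\end{corollary}

For the converse, call a real matrix $\X$ \emph{$C_0$-stable} if some map $\Delta$ satisfies $\|\Delta(\X\be)-\be\|_{2,1}\le C_0\sigma_k(\be)$ for all $\be$. Call it \emph{$C_0$-robust} if its columns have Euclidean norm at most one and some map $\Delta$ satisfies
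\[
\|\Delta(\X\be+\bxi,\gamma)-\be\|_{2,1}\le C_0\big(\sigma_k(\be)+\sqrt k\,\gamma\big)\qquad\text{for all $\be$ and all }\|\bxi\|_2\le\gamma .
\]
Robust matrices are stable. After division by $\sqrt d$, the matrices of Corollary~\ref{cor:main} are robust.

\begin{theorem}\label{thm:lower}
Let $\X\in\R^{n\times p}$ be $C_0$-stable, with at most $d$ non-zeros per column, and let $R=n/(kg)$. There are $c,C>0$, depending only on $C_0$, such that:
\begin{enumerate}
\item[(a)] $n\ge c\,\big(kg+kL\,e^{L/(2d)}\big)$.
\item[(b)] If $k\ge L$ and $\X$ is $C_0$-robust, then $L\le Cd^2\log(2dR)$.
\item[(c)] If $k\ge L$ and each row has at most $Q$ non-zeros in each group, then $L\le CRd^2\log(2dQR)$.
\end{enumerate}
\end{theorem}

For $C\sqrt L\le d=O(L)$, part (a) matches Corollary~\ref{cor:main} up to the leading constant and the constant in the exponent. Now suppose that $n=O(kg+kL)$, so that $R=O(L)$. Then (a) gives $d=\Omega(L/\log(2+g/L))$, which is $\Omega(d_\star)$ if $g\le e^{\sqrt L}$. For robust matrices with $k\ge L$, parts (a) and (b) together give
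\[
d=\Omega\bigg(\sqrt{\frac{L}{\log 2L}}+\frac{L}{\log(2+g/L)}\bigg).
\]

\section{Proof of Theorem \ref{thm:main}}

The first step is the same as in \cite{K}. Let $\z=\widehat\be-\be^\star$, and let $\Omega$ attain $\sigma_k(\be^\star)$. Since $\be^\star$ is feasible, $\|\X\z\|_q\le2\gamma$ and
\[
\|\be^\star_\Omega\|_{2,1}+\sigma_k(\be^\star)\ge\|\widehat\be\|_{2,1}\ge\|\be^\star_\Omega\|_{2,1}-\|\z_\Omega\|_{2,1}+\|\z_{\Omega^c}\|_{2,1}-\sigma_k(\be^\star).
\]
Hence
\begin{equation}\label{eq:cone}
\|\z\|_{2,1}\le2\sigma_k(\be^\star)+2\|\z_\Omega\|_{2,1}.
\end{equation}
We therefore need a group null space property whose constant does not grow with $g$. In this section, $\theta>0$ is smaller than a suitable absolute constant, and constants in $O(\cdot)$ are absolute. Put $\delta=\theta^5$ and $m=wd=n/2$.

\begin{lemma}\label{lem:nsp}
Suppose that
\begin{equation}\label{eq:ass}
d\ge\delta^{-1}\sqrt{\log(ep/k)},\qquad kg\le\delta m,\qquad w\ge\delta^{-1}k\,e^{L/(\delta d)} .
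\end{equation}
With probability at least $1-1/p$, for all $\z\in\R^p$, all $k$-supports $\Omega$ and $q\in\{1,2\}$,
\begin{equation}\label{eq:nsp}
\|\z_\Omega\|_{2,1}\le O(\theta)\|\z\|_{2,1}+12\,\theta^{-1}\alpha_q\|\X\z\|_q .
\end{equation}
\end{lemma}

We prove the lemma by constructing a dual certificate in two parts. The first handles the large coordinates. It assigns each row to the first column that meets it, as in \cite{BGIKS}, and its error is estimated by the light/heavy decomposition of Kahn and Szemer\'edi \cite{FKS}. The second part handles the small coordinates, through concentration of an $\ell_1$ norm.

Pair the rows within each layer of $\X$ and take the difference of each pair. This gives a matrix $\A\in\{0,\pm1\}^{m\times p}$ with $d$ layers of $w$ rows. Each column has one non-zero, or \emph{edge}, in each layer, with independent uniform position and sign. Moreover,
\begin{equation}\label{eq:AX}
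\|\A\z\|_1\le\|\X\z\|_1,\qquad\|\A\z\|_2\le\sqrt2\,\|\X\z\|_2 .
\end{equation}
From now on $\Gamma$ refers to $\A$. By \eqref{eq:ass}, we have $L\le\delta d\log(w/k)$ and $\log(e^2p)\le kg+kL\le2\delta m$.

Let $t_j=2^jk$, and choose $J\ge0$ so that $T:=t_J$ lies in $(\theta^2w/2,\theta^2w]$. A \emph{leveling} of a $k$-support $\Omega$ is a partition into non-empty sets $\I_0,\I_1,\dots$ with $|\I_0\cup\dots\cup\I_j|=\min\{t_j,kg\}$. Only indices with $t_j<2kg$ occur. Choosing these nested unions from the largest down shows that $\Omega$ has at most $8^{kg}$ levelings. Each leveling defines a norm on $\R^\Omega$ by
\[
\|\uu\|_*^2=\sum_jt_j\|\uu_{\I_j}\|_\infty^2\ \ge\ \|\uu\|_2^2 .
\]
Let $\U=\{\uu:\|\uu\|_\infty\le1,\ \|\uu\|_2\le\sqrt k\}$. Its support function is the $\ell_1$--$\ell_2$ interpolation norm familiar from Rademacher sums \cite{MS}. If $\uu\in\U$ is leveled by decreasing magnitude, then $|\I_{j-1}|\ge t_j/4$ gives
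\begin{equation}\label{eq:star}
\|\uu\|_*^2\le k+4\sum_{j\ge1}\|\uu_{\I_{j-1}}\|_2^2\le5k .
\end{equation}

\subsection{Counting collisions}
For disjoint column sets, let $\col(\I,\I')$ count the edges from $\I'$ into $\Gamma(\I)$. Also put $\col(\I,\I)=d|\I|-|\Gamma(\I)|$. For $t_j<2kg$, let $\mathcal F_j$ be the family of sets of at most $t_j$ columns that lie in a $k$-support.

\begin{lemma}\label{lem:count}
There is a symmetric non-negative matrix $(\kappa_{ij})$ with row sums $O(\theta)$ such that, with probability at least $1-1/(4p)$:
\begin{enumerate}
\item[(i)] $\col(\I,\I)\le\theta d|\I|$ whenever $|\I|\le k$;
\item[(ii)] $\col(\I,\I')\le\kappa_{ij}\,d\sqrt{t_it_j}$ whenever $i+j\le2J$ and $\I\in\mathcal F_i$, $\I'\in\mathcal F_j$ are disjoint, or are equal with $i=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expose the columns one at a time, starting with those in $\I$. Each edge of $\I'$ lands in a row already occupied by $\I$ with conditional probability at most $|\I|/w$. So if $\mu\ge d|\I||\I'|/w$ and $s,\lambda>0$, then $\E e^{s\col(\I,\I')}\le\exp(\mu e^s)$, and
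\begin{equation}\label{eq:chernoff}
\Pr\big\{\col(\I,\I')>(\mu e^s+\lambda)/s\big\}\le e^{-\lambda}.
\end{equation}

For (i), let $t=|\I|$, $\mu=dt^2/w$, $s=\frac12\log(w/t)\ge1$ and $\lambda=4t\log(ep/t)$. Since $g\le dw/k$,
\[
\log(ep/t)\le L+\log d+\log(w/t)\le(\delta d+\log d+1)\log(w/t).
\]
As $d\ge1/\delta$, the threshold in \eqref{eq:chernoff} is at most $dt\,(\sqrt\delta+8\delta+8(1+\log d)/d)\le\theta dt$. The total failure probability is at most $\sum_{t\le k}(ep/t)^{-3t}\le e^{-3}/p$.

For (ii), put $h(t)=kL+t\log(2ekg/t)$. This function increases on $[k,2kg]$, and $|\mathcal F_j|\le e^{h(t_j)}$. Fix $i,j$, and write
\[
\tau=\sqrt{t_it_j}\in[k,\theta^2w],\qquad\chi=2^{|i-j|/2}.
\]
The smaller of $t_i,t_j$ is $\tau/\chi$ and the larger is $\tau\chi$.

\emph{Case $\chi\ge\sqrt\delta\,d$.} Here $i\ne j$, and we take $\kappa_{ij}=4\delta d/\chi$. If $j<i$, the trivial bound $dt_j$ suffices. If $i<j$, apply \eqref{eq:chernoff} to all pairs $(\I,\Omega'\setminus\I)$, where $\Omega'$ is a $k$-support, with $\mu=\delta d^2t_i$, $s=1$ and $\lambda=4h(t_i)$. Since $h(t_i)\le3t_i\log(ep/k)\le3\delta^2d^2t_i$, the threshold is at most $4\delta d^2t_i$, as required.

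\emph{Case $\chi<\sqrt\delta\,d$.} Let $t=\tau\chi$, $\mu=d\tau^2/w$, $\lambda=4h(t)$ and $e^s=\max\{\sqrt{w/\tau},\,t/\mu\}$. Then $s\ge1$, and
\[
\mu e^s\le d\tau\sqrt{\frac\tau w}+t,\qquad
\frac{2ekg}{t}\le e^s\,\frac{2e\delta d^2}{\chi^2},\qquad
\frac Ls\le2\delta d\,\frac{\log(w/k)}{\log(w/\tau)}\le2\delta d\Big(1+\log\frac\tau k\Big).
\]
So the threshold is at most $\kappa_{ij}d\tau$, where
\[
\kappa_{ij}=\sqrt{\frac\tau w}+\frac\chi d\Big(5+4\log\frac{2e\delta d^2}{\chi^2}\Big)+8\delta\,\frac k\tau\Big(1+\log\frac\tau k\Big).
\]

In both cases the union bound is over at most $e^{\lambda/2}$ pairs. It fails with probability at most $e^{-2h(k)}\le(2e^2p)^{-2}$. There are at most $(2+\log_2g)^2\le5p$ choices of $(i,j)$, which gives the stated probability.

For fixed $i$, the numbers $\tau$ and $\chi$ run through geometric progressions of ratio $\sqrt2$, and each value of $\chi$ occurs at most twice. The first case contributes $O(\sqrt\delta)$ to the row sum. The three terms of the second case contribute $O(\theta)$, $O(\sqrt\delta)$ and $O(\delta)$.
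\end{proof}

\subsection{Large coordinates}
Fix a leveled $k$-support $\Omega$, and let $\cH$ be the union of its levels of index at most $J$. Order $\cH$ by level, and by column index within each level other than $\I_0$. Order $\I_0$ from the back: among the remaining columns, put last the one with the most rows that it shares with no other remaining column, breaking ties by index.

Each row $r\in\Gamma(\cH)$ is \emph{owned} by the first column $o(r)\in\cH$ that meets it. Ownership depends only on the leveling and on the columns in $\cH$. Let $d_a$ be the number of rows owned by $a$. By Lemma~\ref{lem:count}(i), for each $\I\subseteq\I_0$ at least $(1-2\theta)d|\I|$ rows meet exactly one column of $\I$. Thus
\begin{equation}\label{eq:own}
d_a\ge(1-2\theta)d\qquad(a\in\I_0).
\end{equation}

For $\bpsi\in\R^\Omega$, define $\vv(\bpsi)\in\R^m$ by $v(\bpsi)_r=A_{r,o(r)}\psi_{o(r)}$ on $\Gamma(\cH)$, and zero elsewhere. For $a\in\cH$ and $b\ne a$, put
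\[
G_{ab}=\sum_{r:\,o(r)=a}A_{ra}A_{rb},\qquad N_{ab}=\sum_{r:\,o(r)=a}|A_{rb}|\ \ge\ |G_{ab}|,
\]
and let $G_{aa}=N_{aa}=0$. Then
\begin{equation}\label{eq:expand}
\langle\vv(\bpsi),\A\uu\rangle=d\langle\bpsi_\cH,\uu\rangle-\sum_{b\in\cH}(d-d_b)\psi_bu_b+\sum_{a\in\cH}\sum_b\psi_aG_{ab}u_b .
\end{equation}

A \emph{configuration} consists of $\Omega$ and a second leveled $k$-support $\Omega'=\bigcup_j\I'_j$, which is either disjoint from $\Omega$ or equal to it with the same leveling. A pair $(a,b)\in\I_i\times\I'_j$ with $i\le J$ is \emph{heavy} if $i+j\le2J$, and \emph{light} otherwise.

\begin{lemma}\label{lem:pairs}
With probability at least $1-1/(2p)$, the conclusions of Lemma~\ref{lem:count} hold and, for all configurations and all $\bpsi\in\R^\Omega$, $\uu\in\R^{\Omega'}$,
\[
\sum_{\rm heavy}|\psi_a|N_{ab}|u_b|+\Big|\sum_{\rm light}\psi_aG_{ab}u_b\Big|\le O(\theta)\,d\,\|\bpsi\|_*\|\uu\|_* .
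\]
\end{lemma}

\begin{proof}
The sum of $N_{ab}$ over $\I_i\times\I'_j$ is at most $\col(\I_i,\I'_j)$. By Lemma~\ref{lem:count}(ii), the heavy sum is at most $d\,\|(\kappa_{ij})\|\,\|\bpsi\|_*\|\uu\|_*$. The spectral norm of a symmetric non-negative matrix is at most its largest row sum, which here is $O(\theta)$.

For the light sum, fix a configuration and vectors with $\|\bpsi\|_*,\|\uu\|_*\le1$. A light pair has $j>J$, so $b\notin\cH$. Condition on the columns in $\cH$. The light sum is then a sum of independent symmetric variables, one for each edge of a column $b\in\Omega'\setminus\cH$. Each is bounded by $1/T$, because $|\psi_au_b|\le(t_it_j)^{-1/2}$. A column owns at most one row in each layer, so the variance of a term is at most $u_b^2\|\bpsi\|_2^2/w$. The total variance is at most $d/w\le d/T$. By Bernstein's inequality, the light sum exceeds $\theta d$ in absolute value with probability at most
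\[
2e^{-\theta^2dT/3}\le2e^{-\theta^4m/6}.
\]
Take a union bound over the configurations and over $\frac14$-nets of the two unit balls. There are at most $e^{2kL}64^{kg}81^{kg}=e^{O(\theta^5m)}$ choices. Since $\theta^5m\ge\frac12\log(e^2p)$, the failure probability is at most $1/(4p)$. By bilinearity, passing from the nets to the balls costs a factor of two.
\end{proof}

\subsection{Small coordinates}
Let $\x^\flat$ denote $\x$ with its $T$ entries of largest magnitude set to zero.

\begin{lemma}\label{lem:flat}
With probability at least $1-1/(4p)$, for every $k$-support $\Omega$ and every $\x\in\R^\Omega$ there is $\mathbf s\in[-1,1]^m$ such that
\[
\langle\mathbf s,\A\x\rangle\ge\tfrac12d\sqrt T\,\|\x^\flat\|_2-4\theta^2d\sqrt w\,\|\x\|_2,\qquad
|\langle\mathbf s,\A\uu\rangle|\le2\theta^2d\sqrt w\,\|\uu\|_2
\]
for all $\uu$ supported on a $k$-support disjoint from $\Omega$.
\end{lemma}

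\begin{proof}
The function $f(\x)=\E\|\A\x\|_1$ is a norm that is invariant under sign changes of the coordinates. It is therefore monotone in their magnitudes. By Cauchy--Schwarz, $f(\x)\le d\sqrt w\|\x\|_2$.

Suppose $\x^\flat\ne0$, and let $\bar\x$ be $\x$ clipped at its $T$-th largest magnitude. Then $\|\bar\x\|_\infty^2\le\|\bar\x\|_2^2/T$. Each entry $Z$ of $\A\bar\x$ satisfies
\[
\E Z^2=\frac{\|\bar\x\|_2^2}{w},\qquad
\E Z^4\le\frac{3\|\bar\x\|_2^4}{w^2}+\frac{\|\bar\x\|_4^4}{w}\le\frac{4\|\bar\x\|_2^4}{wT}.
\]
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt T\|\bar\x\|_2/(2w)$. Hence $f(\x)\ge f(\bar\x)\ge\frac12d\sqrt T\|\x^\flat\|_2$. This lower bound on $f(\x)$ is trivial if $\x^\flat=0$.

For each $k$-support, fix a $\theta^2$-net of its Euclidean unit sphere. Let $\x'$ and $\uu'$ be net points of disjoint $k$-supports. Changing one edge of column $a$ changes $\|\A\x'\|_1$ by at most $2|x'_a|$. By McDiarmid's inequality, and by Hoeffding's inequality conditionally on $\A\x'$, each of the bounds
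\[
\big|\|\A\x'\|_1-f(\x')\big|\le\theta^2d\sqrt w,\qquad
|\langle\operatorname{sign}(\A\x'),\A\uu'\rangle|\le\theta^2d\sqrt w
\]
fails with probability at most $2e^{-\theta^4m/2}$. There are $e^{O(\theta^5m\log(1/\theta))}$ choices, so all these bounds hold with the stated probability.

The usual net argument now gives $\|\A\x\|_1\le2d\sqrt w\|\x\|_2$ for every $k$-block sparse $\x$. Given a unit vector $\x\in\R^\Omega$, take $\mathbf s=\operatorname{sign}(\A\x')$ for a nearest net point $\x'$. Then
\[
\langle\mathbf s,\A\x\rangle\ge\|\A\x'\|_1-\|\A(\x-\x')\|_1\ge f(\x)-4\theta^2d\sqrt w .
\]
The bound for $\uu$ extends from the net by linearity, at the cost of a factor of two.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Lemma~\ref{lem:nsp}]
Work on the events of Lemmas~\ref{lem:pairs} and \ref{lem:flat}. We claim that for every $\x\ne0$ supported on a $k$-support $\Omega$ there is $\vv\in\R^m$ with
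\begin{equation}\label{eq:cert}
\|\vv\|_\infty\le2,\qquad\|\vv\|_2\le\frac{4\sqrt{kd}}\theta,\qquad
\langle\vv,\A\x\rangle\ge\frac d2\|\x\|_{2,1},\qquad|\langle\vv,\A\uu\rangle|\le O(\theta)\,dk,
\end{equation}
where $\uu$ is any vector in $\U$ supported on at most $k$ groups outside $\Omega$.

Scale $\x$ so that $\max_{\bpsi\in\U}\langle\bpsi,\x\rangle=k$, and level $\Omega$ by decreasing $|x_a|$. By rearrangement, some maximizer $\bpsi$ is supported on $\Omega$ and has magnitudes that are non-increasing in the same order. Let $\cc$ be $\x$ clipped at its $k$-th largest magnitude, so that $\|\cc\|_2\ge\sqrt k\|\cc\|_\infty$. Test the maximum on three vectors of $\U$: the groupwise normalization of $\x$, the vector $\operatorname{sign}(\x_{\I_0})$, and, if $\cc\ne0$, the vector $\sqrt k\,\cc/\|\cc\|_2$. This gives, respectively,
\[
\|\x\|_{2,1}\le k,\qquad\|\x-\cc\|_1\le k,\qquad\cc\in\U .
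\]
Note that $\x-\cc$ is supported on $\I_0$.

Let $\vv_1=\vv(\bpsi)$. We bound the last two terms of \eqref{eq:expand} separately for $\x-\cc$ and for $\cc$. For $b\in\cH$ we have $d-d_b=\sum_aN_{ab}$. By \eqref{eq:own}, the two terms for $\x-\cc$ total at most $4\theta dk$ in absolute value.

For $\cc$, let $\bar\bpsi$ equal $\|\bpsi_{\I_j}\|_\infty$ on each $\I_j$, so that $\|\bar\bpsi\|_*=\|\bpsi\|_*$. If $b\in\cH$ and $N_{ab}\ne0$, then $(a,b)$ is heavy and $a$ precedes $b$, so $|\psi_b|\le\bar\psi_a$. Thus the two terms total at most
\[
2\sum_{\rm heavy}\bar\psi_aN_{ab}|c_b|+\Big|\sum_{\rm light}\psi_aG_{ab}c_b\Big|=O(\theta)\,dk,
\]
by Lemma~\ref{lem:pairs} and \eqref{eq:star}. For $\uu$ as in \eqref{eq:cert}, only the last term of \eqref{eq:expand} is present. We bound it in the same way, using a $k$-support that is disjoint from $\Omega$, contains the support of $\uu$, and is leveled by decreasing $|u_b|$. Therefore
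\[
\langle\vv_1,\A\x\rangle\ge d\langle\bpsi_\cH,\x\rangle-O(\theta)dk,\qquad|\langle\vv_1,\A\uu\rangle|\le O(\theta)dk .
\]

Next apply Lemma~\ref{lem:flat} to $\cc$, and put $\vv_2=2\sqrt{k/T}\,\mathbf s$. We have $\|\cc^\flat\|_2=\|\x_{\Omega\setminus\cH}\|_2$ and $\|\A(\x-\cc)\|_1\le dk$. Also $w/T\le2\theta^{-2}$ and $k/T\le2\theta^3$. Hence
\[
\langle\vv_2,\A\x\rangle\ge d\sqrt k\,\|\x_{\Omega\setminus\cH}\|_2-O(\theta)dk,\qquad|\langle\vv_2,\A\uu\rangle|\le O(\theta)dk .
\]
Set $\vv=\vv_1+\vv_2$. Since $\langle\bpsi_\cH,\x\rangle+\sqrt k\|\x_{\Omega\setminus\cH}\|_2\ge\langle\bpsi,\x\rangle=k$, we get $\langle\vv,\A\x\rangle\ge dk/2$. Finally, $\|\vv\|_\infty\le1+2\sqrt{k/T}$ and $\|\vv\|_2\le\sqrt{kd}+2\sqrt{km/T}$. This proves \eqref{eq:cert}.

Given $\z\ne0$, sort its groups by decreasing Euclidean norm and collect them in batches $\Omega_0,\Omega_1,\dots$ of $k$ groups, the last possibly smaller. It suffices to prove \eqref{eq:nsp} for $\Omega_0$. For $l\ge1$ we have $\z_{\Omega_l}\in k^{-1}\|\z_{\Omega_{l-1}}\|_{2,1}\,\U$. Applying \eqref{eq:cert} to $\z_{\Omega_0}$ gives
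\[
\frac d2\|\z_{\Omega_0}\|_{2,1}\le\langle\vv,\A\z\rangle+\sum_{l\ge1}|\langle\vv,\A\z_{\Omega_l}\rangle|\le\langle\vv,\A\z\rangle+O(\theta)\,d\,\|\z\|_{2,1}.
\]
H\"older's inequality and \eqref{eq:AX} now yield \eqref{eq:nsp}.
\end{proof}

Substituting \eqref{eq:nsp} into \eqref{eq:cone}, we obtain
\[
(1-O(\theta))\|\z\|_{2,1}\le2\sigma_k(\be^\star)+48\,\theta^{-1}\alpha_q\gamma .
\]
Take $\theta$ to be a small multiple of $\varepsilon$, and $C=2\theta^{-5}$. Then \eqref{eq:hyp} implies \eqref{eq:ass}, and Theorem~\ref{thm:main} follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $C_1=2\theta^{-5}$, $g_0=\min\{g,\lceil de^{C_1L/d}\rceil\}$ and $h=\lceil g/g_0\rceil$. If $d\ge C\sqrt L$ with $C$ large in terms of $C_1$, then $d\ge C_1\sqrt{L+\log g_0}$. Lemma~\ref{lem:nsp} therefore provides a matrix $\X_0$ that satisfies \eqref{eq:nsp} for $M$ groups of size $g_0$ and has $O(C_1(kg_0+kde^{C_1L/d}))$ rows. The matrix $\X=\X_0\otimes\Id_h$ has $d$ ones per column and $O(C_1(kg+kde^{C_1L/d}))$ rows.

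We transfer \eqref{eq:nsp} by averaging, as is done for joint sparsity in \cite{FG,LL}. Identify $\z$ with a matrix $\mathbf Z\in\R^{Mg_0\times h}$, whose groups are the $g_0\times h$ blocks $\mathbf Z_i$. Then $\X\z$ corresponds to $\X_0\mathbf Z$. For a standard Gaussian vector $\boldsymbol\zeta\in\R^h$,
\[
\sqrt{2/\pi}\,\|\mathbf Z_i\|_F\le\E\|\mathbf Z_i\boldsymbol\zeta\|_2\le\|\mathbf Z_i\|_F,\qquad
\E\|\X_0\mathbf Z\boldsymbol\zeta\|_q\le\|\X\z\|_q .
\]
The first inequality follows from the singular value decomposition and concavity of the square root. Apply \eqref{eq:nsp} to $\mathbf Z\boldsymbol\zeta$ and take expectations. This gives \eqref{eq:nsp} for $\X$, with the right side multiplied by $\sqrt{\pi/2}$. Deleting $g_0h-g$ columns from each group preserves the inequality, and \eqref{eq:main} follows as before.

For the last claim, take $d=\lceil2Cd_\star\rceil=O_\varepsilon(L)$. Then $e^{CL/d}\le\sqrt{2+g/L}$, so $kde^{CL/d}=O_\varepsilon(kg+kL)$.
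\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Put $K=1+2C_0$. If $\X$ is stable, then
\begin{equation}\label{eq:stable}
\|\x\|_{2,1}\le K\|\vv\|_{2,1}\qquad\text{whenever $\x$ is $2k$-block sparse and }\X\vv=\X\x .
\end{equation}
Indeed, write $\x=\x_1+\x_2$ with $k$-block sparse parts. Then $\Delta(\X(\vv-\x_2))=\Delta(\X\x_1)=\x_1$, so $\|\x-\vv\|_{2,1}\le C_0\|\vv\|_{2,1}$. In particular, $\X$ is injective on each $k$-support, so $R\ge1$.

If $\X$ is robust, the observation $0$ at noise level $\|\X\z\|_2$ is consistent with both signals $0$ and $\z$. Hence $\|\z\|_{2,1}\le C_0\sigma_k(\z)+2C_0\sqrt k\|\X\z\|_2$. Taking $\z=\x-\vv$ gives
\begin{equation}\label{eq:robust}
\|\x\|_{2,1}\le K\big(\|\vv\|_{2,1}+\sqrt k\,\|\X(\x-\vv)\|_2\big)\qquad\text{for $k$-block sparse $\x$ and all $\vv$.}
\end{equation}

\subsection{Part (a)}
We combine the packing argument of \cite{DIPW} with a random restriction of the rows, known as cell sampling in data structure lower bounds \cite{La}. Since $n\ge kg$, we may assume $L\ge10$.

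Select one column from each group. Suppose that $M'\ge Me^{-L/2}$ of the selected columns are supported in a common set of $n'$ rows. By \cite[Lemma~10.12]{FR}, a set of size $M'>k$ has at least $(M'/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$. Here this number is at least $e^{kL/8}$.

Give the range of $\X$ the quotient norm $\y\mapsto\min\{\|\vv\|_{2,1}:\X\vv=\y\}$. The images of the indicator vectors of these subsets have norm at most $k$. By \eqref{eq:stable} they are $k/K$-separated, and they lie in a space of dimension at most $n'$. Thus $(1+2K)^{n'}\ge e^{kL/8}$, that is, $n'\ge c_1kL$ with $c_1=c_1(C_0)>0$.

Taking all rows gives $n\ge c_1kL$, which proves (a) when $d\ge c_1L/4$. Otherwise, let $\phi=e^{-L/(2d)}$ and choose $n'=\min\{n,\lceil\phi n\rceil+d\}$ rows uniformly at random. They contain the support of a given column with probability at least $\phi^d=e^{-L/2}$. Some choice therefore has $M'\ge Me^{-L/2}$, and so $\phi n+d+1\ge c_1kL$. Since $d+1\le c_1L/2$, we get $n\ge c_1kL/(2\phi)$. \qed

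\subsection{Parts (b) and (c)}
We look for $k$ columns that are nearly cancelled by small multiples of columns from only $k$ groups. A random choice of $k$ groups will cancel a typical column with probability $\exp(-O(d^2\log 2d))$, when the other parameters are bounded. If this is much larger than $k/M$, some choice cancels $k$ columns at once. The next lemma makes this precise.

\begin{lemma}\label{lem:cancel}
There is an absolute constant $C_2$ with the following property. Let $0<\eta\le1$ and $Q,R\ge1$, with $n=Rkg$. Let $\Y\in\R^{n\times p}$ have at most $d$ non-zeros per column, and at most $Q$ non-zeros per row in each group. Let $\B$ be a matrix with $p$ columns such that, for some matrix $\bLa$,
\[
\|\B\|_F^2\le p,\qquad\|\B\|^2\le M/k,\qquad\|\B-\bLa\Y\|_F^2\le\eta p .
\]
Let $\mathcal A$ be a set of at least $p/2$ columns, and suppose that
\begin{equation}\label{eq:Lbig}
k\ge L\ge C_2\,\frac{d^2}\eta\log\frac{2dQR}\eta .
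\end{equation}
Then there are $a_1,\dots,a_k\in\mathcal A$ in distinct groups, a signed sum $\x=\sum_i\pm\ee_{a_i}$ of standard basis vectors, and a vector $\uu$ such that
\[
\|\uu\|_{2,1}\le19\sqrt\eta\,k,\qquad\|\B(\x-\uu)\|_2\le19\sqrt{\eta k}.
\]
\end{lemma}

\begin{proof}
Set $\Theta=32d^2$, $\rho=Rd^2\Theta^2/\eta$ and $\nu=\lceil d/\eta\rceil$. Note that $M/k=Rp/n=e^{L-1}$.

\emph{Step 1: merging rows that overlap.}
A \emph{cell} $c$ consists of a column set $\N_c$ and a row set $\mathcal R_c$, of size $s_c$. We maintain the following invariant: for each column $a$, the sets $\mathcal R_c$ with $a\in\N_c$ partition the support of that column of $\Y$. Start with $n$ cells, each consisting of one row and its support. As long as two distinct cells satisfy
\[
|\N_c\cap\N_{c'}|>(p/n)\,\rho^{\,1-s_c-s_{c'}},
\]
remove this intersection from both and make it a new cell, with row set $\mathcal R_c\cup\mathcal R_{c'}$. The invariant is preserved, and the new cell has $s_c+s_{c'}\le d$ rows.

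Each step lowers $\sum_c|\N_c|$, which starts at no more than $dp$, by the number of columns in the new cell. So the process stops. Counting all cells, including those that have become empty, we then have
\begin{equation}\label{eq:cells}
\sum_c\rho^{\,1-s_c}\le n+dn\le2dn,\qquad\sum_cs_c|\N_c|\le dp .
\end{equation}
Each $\N_c$ has at most $Q$ columns in any one group.

\emph{Step 2: bounding leverage scores.}
This step adapts the reweighting of Cohen et al.\ \cite{CLMMPS} to many cells at once. Put $\lambda_c=\Theta(n/p)\rho^{s_c-1}$. By \eqref{eq:cells}, $\sum_cs_c/\lambda_c\le p/16$. Let $\bar\omega_a=1$ if $\|\B\ee_a\|_2^2\le16$, and $\bar\omega_a=0$ otherwise. At most $p/16$ of these numbers vanish.

For $a\in\N_c$, let $\y_{c,a}\ne0$ be column $a$ of $\Y$ restricted to $\mathcal R_c$. For $\zeta>0$, put $\mathbf S_c(\omega)=\zeta\Id+\sum_{a\in\N_c}\omega_a\y_{c,a}\y_{c,a}^T$. Brouwer's theorem gives $\omega\in[0,1]^p$ with
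\[
\omega_a=\min\Big\{\bar\omega_a,\ \min_{c:\,a\in\N_c}\frac{\lambda_c}{\y_{c,a}^T\mathbf S_c(\omega)^{-1}\y_{c,a}}\Big\}\qquad\text{for all }a .
\]
In a cell $c$, the numbers $\omega_a\y_{c,a}^T\mathbf S_c^{-1}\y_{c,a}$ are at most $\lambda_c$ and sum to at most $s_c$. A column with $\omega_a<\bar\omega_a$ attains $\lambda_c$ in some cell, so there are at most $p/16$ such columns. Thus all but $p/8$ of the weights equal one. By Cauchy--Schwarz, $\omega_a\langle\y_{c,a},\mathbf h\rangle^2\le\lambda_c\mathbf h^T\mathbf S_c\mathbf h$ for every $\mathbf h$. Both properties persist as $\zeta\to0$ along a sequence for which $\omega$ converges.

With the limiting weights, let $\D=\operatorname{diag}(\sqrt{\omega_a})$. The columns of $\B\D$ have squared norm at most $16$. Let $V_c\subseteq\R^p$ be spanned by the rows $\mathcal R_c$ of $\Y\D$, restricted to $\N_c$, and let $\bPi_c$ be the orthogonal projection onto $V_c$. We have shown that $f_a^2\le\lambda_c\|\mathbf f\|_2^2$ for $\mathbf f\in V_c$. So the diagonal entries of $\bPi_c$, and hence all its entries, are at most $\lambda_c$ in magnitude. Discard the cells with $\bPi_c=0$. The others satisfy $|\N_c|\ge1/\lambda_c$.

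\emph{Step 3: the cells are nearly orthogonal.}
The stopping rule gives $|\N_c\cap\N_{c'}|\lambda_c\lambda_{c'}\le\Theta^2n/(\rho p)$, and each column lies in at most $d$ cells. Hence
\[
\sum_{c\ne c'}\tr(\bPi_c\bPi_{c'})\le\sum_{c\ne c'}|\N_c\cap\N_{c'}|^2\lambda_c\lambda_{c'}\le d^2p\cdot\frac{\Theta^2n}{\rho p}=\frac{\eta n}R .
\]
Let $\bH=\sum_c\bPi_c$, and let $\bP$ be the orthogonal projection onto $\sum_cV_c$. Since $\bH\bP=\bH$ and $\tr\bP\le\tr\bH$,
\[
\|\bH-\bP\|_F^2=\sum_{c\ne c'}\tr(\bPi_c\bPi_{c'})-\tr\bH+\tr\bP\le\eta n/R .
\]
The invariant of Step 1 gives $\Y\D\bP=\Y\D$. Consequently,
\begin{equation}\label{eq:bias}
\|\B\D(\Id-\bH)\|_F\le\|\B-\bLa\Y\|_F+\|\B\|\,\|\bP-\bH\|_F\le2\sqrt{\eta p}.
\end{equation}
By \eqref{eq:cells}, there are at most $2dn\rho^{d-1}$ cells. Using $n=Re^{1-L}p$ and \eqref{eq:Lbig}, we also obtain
\begin{equation}\label{eq:H}
\|\bH\|_F^2\le2d^2\rho^{d-1}n+\eta n/R\le\eta p .
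\end{equation}

\emph{Step 4: sampling.}
We use Maurey's empirical method. Fix a column $a$. From each cell $c$ that contains it, draw $\nu$ independent uniform columns $b\in\N_c$. Let $\mathbf h^a$ be the sum of the vectors $\nu^{-1}|\N_c|(\bPi_c)_{ba}\ee_b$ over all these samples, and put $\uu^a=\D\mathbf h^a$. Then $\E\mathbf h^a=\bH\ee_a$. The second moments of the summands, added over all $a$, total
\[
\sum_c\frac{|\N_c|}\nu\tr\bPi_c\le\frac{dp}\nu\le\eta p .
\]
Applying $\B\D$ multiplies each second moment by at most $16$. With independence, \eqref{eq:bias} and \eqref{eq:H}, this gives
\[
\sum_a\E\big[\|\uu^a\|_2^2+\|\B\D\ee_a-\B\uu^a\|_2^2\big]\le(1+1+4+16)\eta p=22\eta p .
\]
All but $p/8$ of the columns contribute at most $176\eta$. So at least $p/4$ columns have this property, belong to $\mathcal A$, and have $\omega_a=1$. They meet at least $M/4$ groups. Choose one of these columns in each such group and call it a \emph{candidate}. For each candidate $a$, with probability at least $1/2$,
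\begin{equation}\label{eq:served}
\|\uu^a\|_2^2+\|\B(\ee_a-\uu^a)\|_2^2\le352\eta .
\end{equation}

\emph{Step 5: one set of groups for many candidates.}
Draw $k$ groups independently and uniformly, and let $\mathcal T$ be their union. Say that $\mathcal T$ \emph{serves} $a$ if some vector $\uu^a$ supported on $\mathcal T$ satisfies \eqref{eq:served}.

Fix a candidate $a$. Step 4 uses at most $N:=\nu d$ samples, and $N\le k$ by \eqref{eq:Lbig}. Reserve a separate batch of $\lfloor k/N\rfloor\ge k/(2N)$ draws for each sample. In a batch for cell $c$, accept a drawn group $\G$ with probability $|\N_c\cap\G|/Q$. From the first accepted group, return a uniform column of $\N_c\cap\G$. One draw is accepted with probability
\[
\frac{|\N_c|}{MQ}\ge\frac1{\lambda_cMQ}=\frac1{k\,\Theta RQ\rho^{s_c-1}} .
\]
So the batch returns a column with probability at least $(4N\Theta RQ\rho^{s_c-1})^{-1}\ge(4N\Theta RQ\rho)^{-s_c}$. Conditionally on all batches returning a column, these columns are independent and uniform in their cells, as in Step 4. The numbers $s_c$ of the cells containing $a$ sum to at most $d$. Hence $\mathcal T$ serves $a$ with probability at least
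\[
\tfrac12(4N\Theta RQ\rho)^{-N}\ge4e^{1-L}=4k/M,
\]
by \eqref{eq:Lbig}. The expected number of served candidates is therefore at least $k$.

Fix $\mathcal T$ that serves $a_1,\dots,a_k$. Put $\x=\sum_i\pm\ee_{a_i}$ and $\uu=\sum_i\pm\uu^{a_i}$, with the same independent random signs in both sums. For some choice of signs, $\|\uu\|_2^2+\|\B(\x-\uu)\|_2^2\le352\eta k$. Since $\uu$ is $k$-block sparse, $\|\uu\|_{2,1}\le\sqrt k\|\uu\|_2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\bLa=(\Id+\frac kM\X\X^T)^{-1/2}$, so that $\|\bLa\|\le1$ and $\|\bLa\X\|^2\le M/k$. For any $\bxi\in\R^n$, the vector $\vv'=\frac kM\X^T\bLa^2\bxi$ satisfies
\[
\bxi-\X\vv'=\bLa^2\bxi,\qquad\|\vv'\|_{2,1}\le\sqrt M\|\vv'\|_2\le\sqrt k\|\bLa\bxi\|_2 .
\]
Take $\bxi=\X(\x-\vv)$ and replace $\vv$ by $\vv+\vv'$ in \eqref{eq:robust}. This gives
\begin{equation}\label{eq:robust2}
\|\x\|_{2,1}\le K\big(\|\vv\|_{2,1}+2\sqrt k\,\|\bLa\X(\x-\vv)\|_2\big).
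\end{equation}

Set $\eta=(100K)^{-2}$ and $F=4d/\eta$. The \emph{multiplicity} of a non-zero entry of $\X$ is the number of non-zeros in the same row and group. Since $\|\X\|_F^2\le p$, there is an integer $0\le j<4/\eta$ such that the entries with multiplicity in $(F^j,F^{j+1}]$ have sum of squares at most $\eta p/4$. Put $Q=F^j$, and write $\X=\Y+\X'+\X''$, where the three parts contain the entries with multiplicity in $[1,Q]$, $(Q,FQ]$ and $(FQ,\infty)$, respectively.

Let $\W$ be the orthogonal projection onto the span of the restrictions of the rows of $\X''$ to single groups. It is block diagonal, and $\X''(\Id-\W)=0$. Each group meets at most $dg/(FQ)$ rows of $\X''$, so $\tr\W\le\eta p/(4Q)$. By Cauchy--Schwarz in each row, the submatrix of $\Y$ on one group has squared spectral norm at most $Q$. Thus $\|\Y\W\|_F^2\le Q\tr\W\le\eta p/4$, and
\[
\|\X(\Id-\W)-\Y\|_F\le\|\Y\W\|_F+\|\X'\|_F\le\sqrt{\eta p}.
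\]
The matrix $\B=\bLa\X(\Id-\W)$ therefore satisfies the three norm conditions of Lemma~\ref{lem:cancel}. The set $\mathcal A=\{a:W_{aa}\le1/2\}$ has at least $p/2$ elements.

Suppose that \eqref{eq:Lbig} holds, and take $\x,\uu$ from the lemma. The vector $(\Id-\W)\x$ is $k$-block sparse and has $\ell_{2,1}$ norm at least $k/\sqrt2$. Also $\|(\Id-\W)\uu\|_{2,1}\le\|\uu\|_{2,1}$. Applying \eqref{eq:robust2} to these two vectors gives $k/\sqrt2\le57K\sqrt\eta\,k=0.57k$, a contradiction. So the second inequality in \eqref{eq:Lbig} fails. Since $\eta$ depends only on $C_0$ and $\log Q\le(4/\eta)\log(4d/\eta)$, part (b) follows.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\bP_0=\X^+\X$ be the orthogonal projection onto the row space of $\X$. Take $\Y=\X$, $\B=\sqrt{p/n}\,\bP_0$ and $\eta=1/(1600K^2R)$, and let $\mathcal A$ contain all columns. The norm conditions of Lemma~\ref{lem:cancel} hold with $\bLa=\sqrt{p/n}\,\X^+$. If \eqref{eq:Lbig} held, the vector $\vv=\uu+\bP_0(\x-\uu)$ would satisfy $\X\vv=\X\x$ and
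\[
\|\vv\|_{2,1}\le19\sqrt\eta\,k+19\sqrt{Mn/p}\,\sqrt{\eta k}\le38\sqrt{\eta R}\,k<k/K .
\]
Since $\|\x\|_{2,1}=k$, this contradicts \eqref{eq:stable}. Part (c) follows.
\end{proof}

\section{Comparison to state-of-the-art}

\begin{remark}
A better expander construction cannot bring Theorem~4.1 of \cite{K} to the optimal rate. Let $kg\ge2$, and let $\X$ be a $(kg,d,\epsilon_0)$-expander with $n<p$ and $\epsilon_0<1/(4g+2)$. Some two columns share a row, so $2d-1\ge2d(1-\epsilon_0)$. Hence $d>2g+1$ and $n\ge(1-\epsilon_0)dkg>2kg^2$.
\end{remark}

The result of \cite{K} applies to every expander with those parameters, whereas Theorem~\ref{thm:main} is a statement about random matrices. By Lemma~\ref{lem:count}(i), these are $(k,d,\theta)$-expanders, but they need not expand losslessly on sets of size $kg$. Table~\ref{tab} compares the resulting bounds.

\begin{table}[ht]
\centering\small
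\begin{tabular}{llll}
\toprule
Matrix & Rows $n$ & Degree $d$ & Decoder\\
\midrule
Gaussian \cite{EM,BCDH} & $kg+kL$ & $n$ & \eqref{eq:BP}\\
Sparse Johnson--Lindenstrauss \cite{BDN} & $(kg+kL)\,\mathrm{polylog}\,p$ & $kL\,\mathrm{polylog}\,p$ & \eqref{eq:BP}\\
Model RIP-1 \cite{IR} & $kg(1+L/\log g)$ & $1+L/\log g$ & non-convex\\
Expander \cite{K}, usual random construction & $kg^3L$ & $gL$ & \eqref{eq:BP}\\
Expander $\otimes\,\Id_g$ (\cite{BGIKS} with \cite{FG,LL}) & $kgL$ & $L$ & \eqref{eq:BP}\\
Corollary~\ref{cor:main} & $kg+kL$ & $\sqrt L+L/\log(2+g/L)$ & \eqref{eq:BP}\\
\bottomrule
\end{tabular}
\caption{Uniform block-sparse recovery for $g\ge2$, up to constant factors. The third row concerns the $\ell_1/\ell_1$ guarantee. The first two rows also give an $\ell_2/\ell_{2,1}$ guarantee, which we do not claim.}\label{tab}
\end{table}

On the side of lower bounds, Dirksen and Ullrich \cite{DU} showed that $\Omega(kg+kL)$ rows are needed for the $\ell_2/\ell_{2,1}$ guarantee, without regard to sparsity of the matrix. Nachin \cite{Na} (see also \cite[Theorem~5]{IR}) proved a trade-off between rows and degree for RIP-1 matrices. Theorem~\ref{thm:lower}(a) is a counterpart that assumes only the recovery guarantee.

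A square-root-logarithmic degree has recently appeared for oblivious subspace injections, which concern one fixed subspace of dimension $r$. Huang, Rudelson and Tikhomirov \cite{HRT} ruled out constant degree with $O(r)$ rows under structural assumptions on the matrix. Beretta et al.\ \cite{BBGMSW} showed that degree $O(\sqrt{\log r})$ suffices for the signed ensemble $\A$, known as SparseStack; they also treat flat and spiky vectors separately. By a local cancellation argument, they proved that $\Omega(\sqrt{\log r/\log\log r})$ is necessary under a bound on the overlaps between columns. Lemma~\ref{lem:cancel} exploits a cancellation of a similar kind. It needs no overlap assumption, because of Steps 1--3. In our problem the guarantee must hold for all $\binom Mk$ supports at once, and the square-root term depends on $M/k$ rather than on the dimension $kg$.

\section{Conclusions}

Sparse binary matrices give the $\ell_{2,1}/\ell_{2,1}$ guarantee for convex block-sparse recovery with as few rows as Gaussian matrices, up to a constant. Degree $O(d_\star)$ suffices, and this is optimal for $g\le e^{\sqrt L}$. For larger groups a factor $\sqrt{\log 2L}$ remains between our bounds. The lower bound in that range also assumes $k\ge L$, together with either robustness to noise or a bound on the non-zeros of a row within a group. We leave open whether these restrictions can be removed, and whether such matrices can be constructed explicitly.

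\end{document}
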